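# The Outlier Threshold of the Sparsity Regularized Huber Loss Function

Claude

*Autonomous unpublished manuscript*

**Abstract**
We determine how large outliers can be before the global minimizers of the Huber loss with an L0 penalty begin to fit them. For an $M\times N$ Gaussian matrix with $M<N$, we give an asymptotically sharp criterion that applies to every sparse vector of outliers. Suppose that $N=M^a$, that there are $M^b$ outliers, and that the regularization parameter $\beta$ is at least the Huber parameter. Then the critical total magnitude is $\beta M(1-b)/(2a-1-b)$ to first order. Below the threshold, the error is bounded independently of the outlier values. Above it, the support size jumps, and we compute its new value. A global minimizer may fit the small outliers while leaving a much larger one unfitted.

**Keywords** Sparse solution of linear systems · Global minimizer · Outliers · Gaussian matrix · Huber loss function · L0-norm

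**Mathematics Subject Classification** 60B20 · 62F35 · 62J05 · 90C26

## 1 Introduction

A linear system with more unknowns than equations and a few grossly wrong observations calls for two remedies. A robust loss, such as that of Huber [2], limits the influence of the wrong observations, and a penalty selects a sparse solution. Akkaya and Pınar [1] combined the Huber loss with the $\ell_0$ penalty and described the local and global minimizers, extending the least squares analysis of Nikolova [3]. Their motivating example is a polynomial fit with one large outlier.

The two remedies, however, work against each other. The cost of ignoring an outlier grows with its size, whereas the penalty for interpolating all the data does not. We therefore ask: *how large can outliers be before a global minimizer fits them, and what does the minimizer look like afterwards?*

For the $\ell_1$ penalty there is no such limit. The references [4–6] give error bounds for Gaussian designs that do not depend on the size of the outliers. For non-convex penalties, Loh [7] proves consistency of stationary points near the true vector under an additional $\ell_1$ constraint. Thompson [8] studies the breakdown point of subset selection, which counts the outliers but does not measure their size. To our knowledge, the critical size has not been determined for the problem of [1].

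The answer depends on how many columns are needed to approximate a given vector. Covering lower bounds on this number appear in [9,10]. The reference [10] attains their exponent with block-diagonal dictionaries when the sparsity divides the dimension. Gaussian dictionaries are analyzed by the replica method in [11], and rigorously, with prescribed coefficients and a fixed distortion, in [12]. We need a Gaussian estimate that is uniform over all vectors and all high accuracies, and we prove it as a tool.

Our contributions are as follows.

- We define the *load* of a vector of outliers. Global minimizers reject the outliers when the load is below one and fit a part of them when it is above one (Theorem 4.1). The outliers may depend on the matrix.
- We obtain the critical total magnitude, with its leading constant, in terms of the dimensions, the number of outliers and both tuning parameters (Corollary 4.1).
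- Above the threshold, we describe the fitted part and the support size of every global minimizer.

Sections 2 and 3 contain preliminaries and the Gaussian estimates. The main results are in Sect. 4, and Sect. 5 compares them with other formulations.

## 2 Preliminaries

Let $A\in\mathbb R^{M\times N}$ have rank $M<N$, and let $\beta,\gamma>0$. Put $\psi(t)=t^2/(2\gamma)$ for $|t|<\gamma$ and $\psi(t)=|t|-\gamma/2$ otherwise. With $H(x)=\sum_i\psi(x[i])$, the objective is
$$\mathcal F_d(u)=H(Au-d)+\beta\|u\|_0 .$$
It has a global minimizer for every $d\in\mathbb R^M$ [1, Theorem 6.2]. We write $\|\cdot\|$ for the Euclidean norm, $\sigma(u)$ for the support of $u$, and $x_T$ for the subvector of $x$ indexed by $T$.

The function $\psi$ is even, convex and 1-Lipschitz, and $\psi(at)\le a^2\psi(t)$ for $a\ge1$. Moreover,
$$|t|-\frac\gamma2\le\psi(t)\le\min\Big\{|t|,\frac{t^2}{2\gamma}\Big\},\qquad \psi(t+t')\le2\psi(t)+2\psi(t'). \tag{1}$$
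We also have $|t|\le\psi(t)+\sqrt{2\gamma\psi(t)}$. Hence every vector $x$ with at most $M$ entries satisfies
$$\|x\|_1\le H(x)+\sqrt{2\gamma MH(x)}. \tag{2}$$

Throughout, we set
$$L=\log\frac NM,\qquad k(D)=\frac{MD}{D+L}\quad(D>0),\qquad k_1=k(1).$$
The function $k$ is increasing and $k(D)/D$ is decreasing. Thus
$$k(aD)\le a\,k(D)\ \text{ for }a\ge1,\qquad k(aD)\ge a\,k(D)\ \text{ for }0<a\le1. \tag{3}$$

Comparison with an interpolant, as in [1, Sect. 6.3], shows that every matrix has a finite threshold.

**Proposition 2.1** *Every global minimizer $\hat u$ satisfies $H(A\hat u-d)\le\beta M$, and hence $\|A\hat u-d\|_\infty\le\beta M+\gamma/2$.*

*Proof* Solving $Au=d$ on $M$ independent columns gives $\mathcal F_d(u)\le\beta M$. Now use (1). □

**Example 2.1** In [1, Example 2.1], $A$ is a $10\times20$ Vandermonde matrix, $\beta=0.6$, $\gamma=0.1$, and one observation is shifted by $100$. Every global minimizer passes within $6.05$ of the corrupted observation, so it misses the true polynomial by at least $93.95$ at that node. A fit that ignores this outlier cannot be a global minimizer.

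## 3 Sparse Approximation by Gaussian Columns

From now on, $A$ has independent $N(0,1)$ entries. This section shows that $k(D)$ is the number of columns corresponding to relative accuracy $e^{-D}$. The standard facts (G1)–(G4) are stated in the Appendix.

### 3.1 Too Few Columns

A net argument shows that a combination of too few columns cannot concentrate on a small set of rows.

**Proposition 3.1** *For $\varepsilon\in(0,1)$ there is $C=C(\varepsilon)\ge1$ such that the following holds with probability at least $1-2Me^{-M}$. For all $D\ge C$, all $v$ with $\|v\|_0\le(1-\varepsilon)k(D)$, and all sets $T$ of at most $\varepsilon M/4$ rows,*
$$\max\{\|Av\|,\sqrt M\|v\|\}\le e^DM^{-1/2}\|(Av)_{T^c}\|_1 .$$

*Proof* Fix $D$ and let $j=\lfloor(1-\varepsilon)k(D)\rfloor$. We may assume $j\ge1$. We have
$$\binom Nj\le e^{jL+M},\qquad j(L+D)\le(1-\varepsilon)MD.$$
Let $D\ge6$. By (G1) and a union bound, with probability at least $1-e^{-M}$, all $j$-sparse $v$ satisfy $\|Av\|\le D\sqrt M\|v\|$.

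Put $a=De^{-D}<1$. It remains to show that $\|(Av)_{T^c}\|_1\ge aM$ for $j$-sparse unit vectors $v$. Take an $e^{-D}$-net of the unit sphere on each support of size $j$. On the event above, a violation yields a net point $v'$ with $\|(Av')_{T^c}\|_1\le2aM$.

A standard normal variable $g$ satisfies $\mathbb Ee^{-|g|/a}\le a$. For fixed $v'$ and $T$, Markov's inequality therefore bounds the probability of $\|(Av')_{T^c}\|_1\le2aM$ by $e^{2M}a^{(1-\varepsilon/4)M}$. By (G2), the sum over $v'$ and $T$ is at most
$$e^{jL+M}(3e^D)^j\,2^Me^{2M}a^{(1-\varepsilon/4)M}\le\big(6e^3De^{-3\varepsilon D/4}\big)^M\le e^{-M}$$
for large $D$.

Finally, the events belonging to values of $D$ with the same $j$ are nested. Their intersection thus has probability at least $1-2e^{-M}$, and there are at most $M$ values of $j$. □

### 3.2 Enough Columns

For the converse, we first approximate a set of vectors that is not too small. We then steer an arbitrary vector towards that set with a few further columns.

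Let $B(z,r)$ be the closed ball in $\mathbb R^M$ with center $z$ and radius $r\sqrt M$. We call a Borel set $S$ *$\lambda$-dense at $(z,r)$* if
$$\operatorname{vol}(S\cap B(z,r))\ge e^{-\lambda M}\operatorname{vol}B(z,r).$$
The next two lemmas choose one column from each of several blocks, as in [12]. The first uses the energy method of Kaufman [13].

**Lemma 3.1** *Let $\varepsilon\in(0,1)$, $k=k(D)$ and $h=e^{-D}$. Suppose that $(1+\varepsilon)k<M$ and that $D$ and $k$ are sufficiently large in terms of $\varepsilon$. Let $S$ be the union of the balls $B(Av,h)$ over all $v$ supported in the first $\lfloor N/2\rfloor$ coordinates with $\|v\|_0\le(1+\varepsilon/2)k$. Then, with probability at least $1-3e^{-M}$, $S$ is $\lambda_0$-dense at $(y,8)$ for every $y\in B(0,1)$. Here $\lambda_0>0$ depends only on $\varepsilon$.*

*Proof* The hypothesis and the identity $kL=(M-k)D$ give
$$M-k\ge\frac{\varepsilon M}2,\qquad L\ge\varepsilon D,\qquad \frac Mk\le\frac{2L}{\varepsilon D},\qquad e^{-Lk}=h^{M-k}. \tag{4}$$
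Let $p=\lceil(1+\varepsilon/3)k\rceil\le(1+\varepsilon/2)k$ and $n=\lfloor e^L/2\rfloor\ge e^{L-1}$. Split the first $pn\le N/2$ coordinates into $p$ blocks of size $n$. Define a random vector $v$, independent of $A$, by choosing one coordinate uniformly in each block $i$ and giving it the value $t_i/\sqrt p$. The $t_i$ are uniform on $[1,2]$, and all choices are independent. Let $v'$ be an independent copy of $v$.

Suppose $\|v-v'\|\le r\le r_0:=\sqrt{\varepsilon/2}$. A block in which the chosen coordinates differ contributes at least $2/p$ to $\|v-v'\|^2$. So the choices agree in at least $p(1-\varepsilon/4)\ge k$ blocks, and $\sum(t_i-t_i')^2\le pr^2$ over those blocks. Since $\mathbb Ee^{-(t_i-t_i')^2/r^2}\le\sqrt\pi\,r$, a union bound over sets of $j=\lceil k\rceil$ blocks gives
$$\mathbb P(\|v-v'\|\le r)\le2^pn^{-j}e^p(\sqrt\pi\,r)^j\le27^M(re^{-L})^k=27^Mr^kh^{M-k}.$$
Consequently,
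$$\begin{aligned}\mathbb E\max\{\|v-v'\|,h\}^{-M}&=\int_h^\infty Mr^{-M-1}\,\mathbb P(\|v-v'\|\le r)\,dr\\&\le\frac{27^MM}{M-k}+r_0^{-M}\le\Big(\frac{56}\varepsilon\Big)^M.\end{aligned}$$

Let $\chi(A)=\mathbb P_{v,v'}(\|Av-Av'\|\le2h\sqrt M)$. Conditioning on $v,v'$ and applying (G2), we get $\mathbb E\chi(A)\le(224h/\varepsilon)^M$. Also $\|v\|\le2$, so (G1) gives $\mathbb P(Av\notin B(0,6))\le e^{-2M}$. Put $\Gamma=224e/\varepsilon$. By Markov's inequality, with probability at least $1-3e^{-M}$ over $A$,
$$\chi(A)\le(\Gamma h)^M\quad\text{and}\quad\mathbb P_v(Av\in B(0,6))\ge\tfrac12 .$$

For such $A$, let $f(z)=\mathbb P_v(Av\in B(0,6)\cap B(z,h))$ and $V=\operatorname{vol}B(0,h)$. Then $\int f\ge V/2$ and $\int f^2\le V\chi(A)$. The Cauchy–Schwarz inequality yields
$$\operatorname{vol}\{f>0\}\ge\frac{V}{4\chi(A)}\ge\frac{\operatorname{vol}B(0,1)}{4\Gamma^M}.$$
Since $\{f>0\}\subseteq S\cap B(0,7)\subseteq S\cap B(y,8)$, we may take $\lambda_0=\log(32\Gamma)$. □

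The next proof strengthens a second moment bound by concentration, a device that goes back to Frieze [14].

**Lemma 3.2** *Let $U\subseteq\mathbb R^M$ be a Borel set of standard Gaussian measure $\mu\ge e^{-\lambda M}$. Let $m\le M$ and $q$ be positive integers with $8e^{2\lambda M/m}\le\sqrt q$, and let $G$ be an $M\times mq^2$ standard Gaussian matrix. With probability at least $1-e^{-M\sqrt q/8}$, some $m$-sparse $w$ satisfies $\operatorname{dist}(Gw,U)<q^{-1/4}\sqrt M$.*

*Proof* Consider $mq$ of the columns, labeled $g_{i,l}$ with $i\le m$ and $l\le q$. For $\alpha\in\{1,\dots,q\}^m$, let $X_\alpha=m^{-1/2}\sum_ig_{i,\alpha_i}$. These are standard Gaussian vectors. The correlation $\varrho$ of $X_\alpha$ and $X_{\alpha'}$ is the fraction of positions at which $\alpha$ and $\alpha'$ agree. By (G3),
$$\mathbb P(X_\alpha\in U,\ X_{\alpha'}\in U)\le\mu^{2/(1+\varrho)}\le\mu^2e^{2\lambda M\varrho}.$$
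If $Z$ counts the $\alpha$ with $X_\alpha\in U$, it follows that
$$\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\Big(1+\frac{e^{2\lambda M/m}}q\Big)^{-m}\ge e^{-M/(8\sqrt q)}.$$

The function $F=\min_\alpha\operatorname{dist}(X_\alpha,U)$ is 1-Lipschitz in the Frobenius norm of the columns, and it vanishes when $Z>0$. Hence (G4) gives
$$\mathbb P(F\ge q^{-1/4}\sqrt M)\le e^{-M/(4\sqrt q)}e^{M/(8\sqrt q)}=e^{-M/(8\sqrt q)}.$$
The matrix $G$ contains $q$ independent groups of $mq$ columns, which proves the claim. □

**Lemma 3.3** *Let a fixed set $S$ be $\lambda$-dense at $(z,r)$. Let $m,q,G$ be as in Lemma 3.2, with $\lambda+3$ in place of $\lambda$. With probability at least $1-e^{-M\sqrt q/8}$, there is an $m$-sparse $w$ such that $S$ is $(\lambda+3)$-dense at $(z+Gw,\,2q^{-1/4}r)$.*

*Proof* By translation and scaling, take $z=0$ and $r=1$. Put $\zeta=q^{-1/4}$, and let $\phi(x)\in[0,1]$ be the fraction of $B(x,\zeta)$ occupied by $S$. By Fubini's theorem, $\int_{B(0,2)}\phi\ge e^{-\lambda M}\operatorname{vol}B(0,1)$. Therefore
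$$U=\{x\in B(0,2):\phi(x)\ge2^{-M-1}e^{-\lambda M}\}$$
has volume at least $\frac12e^{-\lambda M}\operatorname{vol}B(0,1)$. This is at least $e^{-\lambda M}$, because $B(0,1)\supseteq[-1,1]^M$. The Gaussian density exceeds $e^{-3M}$ on $B(0,2)$, so $U$ has Gaussian measure at least $e^{-(\lambda+3)M}$.

With the stated probability, Lemma 3.2 provides $w$ and $x\in U$ with $B(x,\zeta)\subseteq B(Gw,2\zeta)$. The fraction of the larger ball occupied by $S$ is at least $2^{-2M-1}e^{-\lambda M}\ge e^{-(\lambda+3)M}$. □

**Proposition 3.2** *For $\varepsilon\in(0,1)$ there is $C=C(\varepsilon)$ such that the following holds with probability at least $1-4Me^{-M}$. For all $D\ge C$ with $k(D)\ge C$ and all $y\in\mathbb R^M$, there is $v$ with*
$$\|v\|_0\le(1+\varepsilon)k(D),\qquad\|Av-y\|\le e^{-D}\|y\|.$$

*Proof* Fix $D$, and let $k=k(D)$ and $h=e^{-D}$. If $(1+\varepsilon)k\ge M$, use $M$ independent columns. Otherwise (4) holds. Condition on the first $\lfloor N/2\rfloor$ columns, assuming that they satisfy the conclusion of Lemma 3.1. Set
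$$J=\lceil13/\varepsilon\rceil,\qquad m=\lfloor\varepsilon k/(2J)\rfloor,\qquad q=\lfloor e^{L/3}\rfloor .$$
For large $C$, (4) gives $M/m\le8JL/(\varepsilon^2D)$ and then
$$Jmq^2\le N/2,\qquad 8e^{2(\lambda_0+3J)M/m}\le\sqrt q,\qquad(2q^{-1/4})^J\le e^{-JL/13}\le h.$$

Fix $y$ with $\|y\|=\sqrt M$. Starting at $(y,8)$, apply Lemma 3.3 $J$ times, each time with $mq^2$ unused columns. Except with probability $Je^{-M\sqrt q/8}$, we obtain $w$ with $\|w\|_0\le\varepsilon k/2$ such that $B(y+Aw,8h)$ meets $S$. Thus $y$ is within $9h\sqrt M$ of a combination of at most $(1+\varepsilon)k$ columns.

Apply this to all points of an $h\sqrt M$-net of the sphere of radius $\sqrt M$. Since $\sqrt q\ge e^{\varepsilon D/7}$, the failure probability is at most $J(3e^D)^Me^{-M\sqrt q/8}\le e^{-M}$. By homogeneity, with probability at least $1-4e^{-M}$, every $y$ is approximated with relative error at most $10h$.

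To remove the factor $10$, apply this result to $(D+3,\varepsilon/3)$ and use (3). Finally, the events with the same value of $\lfloor(1+\varepsilon)k(D)\rfloor<M$ are nested. Uniformity in $D$ therefore costs a factor of at most $M$, as in Proposition 3.1. □

## 4 Global Minimizers

### 4.1 The Load of a Vector of Outliers

Let $s\ge1$ be an integer, and consider data
$$d=Au^*+\xi+\eta,\qquad\|\eta\|_0\le s, \tag{5}$$
where $u^*$ is the signal, $\xi$ is noise and $\eta$ contains the outliers. All three may depend on $A$. Our error bounds use the quantity
$$W=H(\xi)+\beta\|u^*\|_0+\gamma s,$$
which does not involve the values of the outliers. Define $D_*$ and $\kappa$ by
$$e^{-2D_*}=\frac sM+\frac{\gamma s}{\beta k_1},\qquad\kappa=k(D_*). \tag{6}$$
We always assume $D_*\ge2$, so that $k_1\le\kappa\le D_*k_1$.

Let $Q(\eta)$ be the box of vectors $y$ with $y[i]$ between $0$ and $\eta[i]$ for all $i$. The *fitted part* of $\eta$ at $u$ is the coordinatewise projection of $A(u-u^*)$ onto $Q(\eta)$.

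**Definition 4.1** For $y\in Q(\eta)$, let
$$D(y)=D_*+\log\max\Big\{1,\frac{\sqrt s\,\|y\|}{\beta\kappa}\Big\},\qquad K(y)=k(D(y))\ge\kappa .$$
The *load* of $\eta$ is
$$\theta(\eta)=\max_{y\in Q(\eta)}\frac{\|y\|_1}{\beta K(y)} .$$

We shall see that fitting $y$ saves about $\|y\|_1$ in the loss and costs about $\beta K(y)$ in the penalty. By definition,
$$\|y\|_1\le\sqrt s\,\|y\|\le\beta\kappa\,e^{D(y)-D_*}, \tag{7}$$
and the second inequality is an equality if $D(y)>D_*$.

**Remark 4.1** The load can be found by a one-dimensional search. The clipped vector $y^\tau[i]=\operatorname{sgn}(\eta[i])\min\{|\eta[i]|,\tau\}$ maximizes $\|y\|_1-\|y\|^2/(2\tau)$ over $Q(\eta)$. It therefore has the largest $\ell_1$ norm among the points of $Q(\eta)$ with the same Euclidean norm. Hence the load is attained at some $y^\tau$.

### 4.2 The Cost of Fitting Outliers

Fix $\delta\in(0,1/10]$. In this subsection we make the following assumptions.

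**(A)** The matrix $A$ satisfies the conclusions of Proposition 3.1 for $\varepsilon=\delta$ and $\varepsilon=1/2$, and of Proposition 3.2 for $\varepsilon=\delta$. The numbers $D_*$ and $\kappa$ are sufficiently large in terms of $\delta$, and $W\le\delta\beta k_1/4$.

Let $T=\sigma(\eta)$. By (6), $|T|\le e^{-2D_*}M\le\delta M/4$. For $u\in\mathbb R^N$, we write
$$v=u-u^*,\qquad x=(Av)_{T^c},\qquad R(u)=\tfrac12H(x)+\beta\|v\|_0 .$$

**Lemma 4.1** *If $y$ is the fitted part of $\eta$ at $u$, then*
$$H(Au-d)\ge\|\eta\|_1-\|y\|_1+\tfrac12H(x)-H(\xi)-\gamma s. \tag{8}$$
*Consequently, $\mathcal F_d(u)\ge\|\eta\|_1-\|y\|_1+R(u)-W$.*

*Proof* The residual is $Av-\xi-\eta$. For $i\in T$, we have $|(Av)[i]-\eta[i]|\ge|\eta[i]|-|y[i]|$. By (1), row $i$ contributes at least $|\eta[i]|-|y[i]|-\psi(\xi[i])-\gamma$ to the loss. A row $i\notin T$ contributes at least $\frac12\psi((Av)[i])-\psi(\xi[i])$. Summing gives (8), and $\|u\|_0\ge\|v\|_0-\|u^*\|_0$ gives the last claim. □

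**Lemma 4.2** *For every $y\in Q(\eta)$,*
$$\min\mathcal F_d\le\|\eta\|_1-\|y\|_1+(1+4\delta)\beta K(y).$$

*Proof* Apply Proposition 3.2 with $D=(1+\delta)D(y)$. By (3), the resulting $v$ has $\|v\|_0\le(1+3\delta)K(y)$. By (6) and (7), the error $r=Av-y$ satisfies
$$\|r\|^2\le e^{-2\delta D_*}\beta^2\kappa^2\Big(\frac1M+\frac\gamma{\beta k_1}\Big).$$
If the first term in parentheses is the larger one, then $H(r)\le\sqrt M\|r\|\le\sqrt2e^{-\delta D_*}\beta\kappa$. Otherwise, $H(r)\le\|r\|^2/(2\gamma)\le D_*e^{-2\delta D_*}\beta\kappa$. In both cases $H(r)\le\delta\beta\kappa/4$.

The residual at $u^*+v$ is $r-\xi-(\eta-y)$. The Lipschitz property and (1) give
$$\mathcal F_d(u^*+v)\le\|\eta-y\|_1+2H(r)+2W+(1+3\delta)\beta K(y).$$
Since $\|\eta-y\|_1=\|\eta\|_1-\|y\|_1$, the claim follows. □

The next lemma shows that no appreciable part of the outliers can be fitted much more cheaply.

**Lemma 4.3** *Let $y$ be the fitted part of $\eta$ at $u$. If $\|y\|_1>\delta\beta k_1$ and $H(x)\le4\beta K(y)$, then $\|v\|_0>(1-2\delta)K(y)$.*

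*Proof* Suppose that $\|v\|_0\le(1-2\delta)K(y)$. By (3), Proposition 3.1 applies with $D=(1-\delta)D(y)$. Using $\|y\|\le\|Av\|$, (2) and (6), we get
$$\begin{aligned}\sqrt s\,\|y\|&\le e^{(1-\delta)D(y)}\Big(\sqrt{s/M}\,H(x)+\sqrt{2\gamma sH(x)}\Big)\\&\le e^{(1-\delta)D(y)-D_*}\big(2H(x)+\beta k_1\big).\end{aligned}$$
Now $H(x)\le4\beta k_1D(y)$ by (3), and $9D(y)e^{-\delta D(y)}\le\delta$ because $D(y)\ge D_*$ is large. Hence
$$\sqrt s\,\|y\|\le\delta\beta k_1e^{D(y)-D_*}.$$
If $D(y)>D_*$, this contradicts the equality case of (7). If $D(y)=D_*$, it gives $\|y\|_1\le\delta\beta k_1$, which is again a contradiction. □

**Lemma 4.4** *There is an absolute constant $C_1$ with the following property. If $y$ is the fitted part of $\eta$ at $u$ and $\|v\|_0\le k_1/2$, then*
$$\|y\|_1\le\tfrac14H(x)+4C_1^2\gamma s,\qquad M\psi(\|v\|)\le C_1^2H(x).$$

*Proof* Apply Proposition 3.1 with $\varepsilon=1/2$ and $D=C(1/2)$, and put $C_1=e^D$. By (2) and (6),
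$$\|y\|_1\le\sqrt s\,\|Av\|\le C_1e^{-D_*}H(x)+C_1\sqrt{2\gamma sH(x)}.$$
The first term is at most $H(x)/8$, and the second is at most $H(x)/8+4C_1^2\gamma s$. The same proposition gives $\|v\|\le C_1\|x\|_1/M$. By convexity,
$$M\psi(\|v\|)\le C_1^2M\psi(\|x\|_1/M)\le C_1^2H(x).\qquad\square$$

### 4.3 The Threshold

**Theorem 4.1** *There is an absolute constant $C_0$, and for every $\varepsilon\in(0,1)$ a constant $C=C(\varepsilon)$, such that the following holds with probability at least $1-8Me^{-M}$. Let $\beta,\gamma,s$ and the data (5) be arbitrary, subject to*
$$D_*\ge C,\qquad\kappa\ge C,\qquad W\le\beta k_1/C. \tag{9}$$
*Let $\hat u$ be any global minimizer of $\mathcal F_d$, and let $\hat y$ be the fitted part of $\eta$ at $\hat u$.*

*(i) If $\theta(\eta)\le1-\varepsilon$, then*
$$M\psi(\|\hat u-u^*\|)+\beta\|\hat u\|_0\le C_0W. \tag{10}$$

*(ii) If $\theta(\eta)\ge1+\varepsilon$, then $\|\hat y\|_1\ge(1-\varepsilon)\beta K(\hat y)$ and*
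$$(1-\varepsilon)K(\hat y)\le\|\hat u\|_0\le(1+\varepsilon)K(\hat y). \tag{11}$$
*Moreover, for every $y\in Q(\eta)$,*
$$\|\hat y\|_1-(1-\varepsilon)\beta K(\hat y)\ge\|y\|_1-(1+\varepsilon)\beta K(y). \tag{12}$$

*Proof* Take $\delta=\varepsilon/10$. The conditions on $A$ in (A) hold with the stated probability, and the others follow from (9). Let $v$ and $x$ correspond to $\hat u$.

(i) We have $\mathcal F_d(\hat u)\le\mathcal F_d(u^*)\le\|\eta\|_1+W$. Hence Lemma 4.1 gives
$$\tfrac12H(x)+\beta\|v\|_0\le\|\hat y\|_1+2W. \tag{13}$$
By the assumption on the load, the right side is at most $(1-2\delta)\beta K(\hat y)$. Lemma 4.3 then forces $\|\hat y\|_1\le\delta\beta k_1$. Returning to (13), we find $\|v\|_0\le k_1/2$.

The first estimate of Lemma 4.4 now turns (13) into
$$\tfrac14H(x)+\beta\|v\|_0\le(4C_1^2+2)W.$$
The second estimate and $\beta\|\hat u\|_0\le\beta\|v\|_0+W$ give (10).

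(ii) Lemmas 4.1 and 4.2 imply
$$\|\hat y\|_1-R(\hat u)\ge\|y\|_1-(1+5\delta)\beta K(y)\qquad\text{for all }y\in Q(\eta). \tag{14}$$
The choice $y=\hat y$ gives $R(\hat u)\le(1+5\delta)\beta K(\hat y)$, and in particular $H(x)\le3\beta K(\hat y)$. A vector $y$ attaining the load gives $\|\hat y\|_1\ge R(\hat u)+5\delta\beta\kappa$. Thus Lemma 4.3 applies, and
$$(1-2\delta)\beta K(\hat y)<\beta\|v\|_0\le R(\hat u)\le(1+5\delta)\beta K(\hat y).$$
The lower bound on $R(\hat u)$ proves the bound on $\|\hat y\|_1$ and, with (14), proves (12). Since $\|\hat u\|_0$ and $\|v\|_0$ differ by at most $W/\beta\le\delta\kappa$, we also obtain (11). □

**Remark 4.2** Suppose that $\|\xi\|\le\gamma\sqrt M$ and that $\beta$ is at least a large multiple of $\gamma\log(eN/M)$, which is the usual scale for subset selection. Then (9) holds whenever $s/M$ and $(\|u^*\|_0+1)\log(eN/M)/M$ are sufficiently small.

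We can now identify $\beta\kappa$ as the critical total magnitude.

**Corollary 4.1** *For $\varepsilon\in(0,1)$ and a sufficiently large $C(\varepsilon)$ in (9), the following hold with probability at least $1-8Me^{-M}$.*

*(i) If $\|\eta\|_1\le(1-\varepsilon)\beta\kappa$, then every global minimizer satisfies (10).*

*(ii) Suppose that $\eta$ has exactly $s$ nonzero entries, all of the same modulus, and that $\|\eta\|_1=t\beta\kappa$ with $t\ge1+\varepsilon$. Then every global minimizer satisfies*
$$\left|\frac{\|\hat u\|_0}{k(D_*+\log t)}-1\right|\le\varepsilon,\qquad H(A\hat u-d)\le\varepsilon\|\eta\|_1 .$$

*Proof* Use Theorem 4.1 with $\varepsilon'=\varepsilon/10$. Part (i) follows from $\theta(\eta)\le\|\eta\|_1/(\beta\kappa)$.

In (ii), $\sqrt s\,\|\eta\|=\|\eta\|_1$, so $D(\eta)=D_*+\log t$. By (3),
$$\theta(\eta)\ge\frac{\|\eta\|_1}{\beta K(\eta)}\ge\frac t{1+(\log t)/D_*}\ge\sqrt t\ge1+\frac\varepsilon3. \tag{15}$$
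Taking $y=\eta$ in (12) gives
$$\|\hat y\|_1\ge\Big(1-\frac{1+\varepsilon'}{1+\varepsilon/3}\Big)\|\eta\|_1\ge\varepsilon'\|\eta\|_1.$$
Therefore $D(\eta)-\log(1/\varepsilon')\le D(\hat y)\le D(\eta)$. For large $C$, this yields $(1-\varepsilon')K(\eta)\le K(\hat y)\le K(\eta)$, and the first claim follows from (11).

Finally, Lemma 4.2 gives $\mathcal F_d(\hat u)\le(1+\varepsilon')\beta K(\eta)$. Subtracting the penalty leaves $H(A\hat u-d)\le3\varepsilon'\beta K(\eta)\le\varepsilon\|\eta\|_1$. □

Thus outliers of equal size pass from being rejected to being almost entirely fitted within a factor $1\pm\varepsilon$. At the same time, the support size jumps from $O(W/\beta)$ to about $\kappa$.

**Example 4.1** Let $M\to\infty$, $N=M^{a+o(1)}$ and $s=M^{b+o(1)}$, with $a\ge1$ and $0\le b<1$. If $\beta\ge\gamma$, then $D_*=(\frac{1-b}2+o(1))\log M$, and the threshold is
$$\beta\kappa=\Big(\frac{1-b}{2a-1-b}+o(1)\Big)\beta M.$$
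For $a=1$ this is asymptotic to $\beta M$, so Gaussian matrices attain the limit set by Proposition 2.1. For $N=M^2$, a single outlier is rejected up to size about $\beta M/3$. In contrast, $\sqrt M$ equal outliers are rejected only up to a *total* size of about $\beta M/5$. If $\gamma/\beta=M^c$ with $0<c<1-b$, the formula holds with $b+c$ in place of $b$.

**Example 4.2** Small outliers can be fitted in preference to a large one. Let $N=M^2$, $\beta=\gamma=1$, $u^*=0$ and $\xi=0$. Let $\eta[1]=M/10$, and let $\lfloor\sqrt M\rfloor$ further entries of $\eta$ be equal, with sum $M/4$. With $s=\lfloor\sqrt M\rfloor+1$, we have $\kappa\sim M/5$.

The vector $y$ of small outliers has $K(y)\sim M/5$. So the load is at least $5/4-o(1)$, and $\|y\|_1-K(y)\sim M/20$. If $\hat y[1]\ge cM$ for a fixed $c>0$, then $K(\hat y)\sim M/3$ and
$$\|\hat y\|_1-K(\hat y)\le\Big(\frac14+\frac1{10}-\frac13+o(1)\Big)M=\Big(\frac1{60}+o(1)\Big)M.$$
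This contradicts (12) for small $\varepsilon$. Hence, with probability tending to one, $\hat y[1]=o(M)$, while (12) gives $\|\hat y\|_1\ge(1/4-o(1))M$. Every global minimizer fits almost all the mass of the outliers of size about $\sqrt M/4$, and almost none of the outlier of size $M/10$.

## 5 Connection to Other Formulations

Points that are required to be sparse have no such threshold, in agreement with the results for convex methods in [4–6].

**Proposition 5.1** *Assume (A). If $\|u\|_0\le k_1/4$ and $H(Au-d)\le H(Au^*-d)$, then*
$$M\psi(\|u-u^*\|)\le C_2\big(H(\xi)+\gamma s\big)$$
*for an absolute constant $C_2$, whatever the size of $\eta$.*

*Proof* Since $H(Au^*-d)\le\|\eta\|_1+H(\xi)$, inequality (8) gives $\frac12H(x)\le\|y\|_1+2H(\xi)+\gamma s$. As $\|v\|_0\le k_1/2$, Lemma 4.4 completes the proof. □

This covers the minimizers of the loss under the constraint $\|u\|_0\le j$, for $\|u^*\|_0\le j\le k_1/4$. It also covers Huber regression on $\sigma(u^*)$, whose solutions are local minimizers of $\mathcal F_d$ by [1, Proposition 4.1]. An accurate local minimizer therefore survives above the threshold, but a method that finds the global minimum must discard it.

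**Remark 5.1** Lemma 4.2 remains valid for any penalty $P$ with $0\le P(u)\le\beta\|u\|_0$, such as a SCAD or minimax-concave penalty of height $\beta$. For the outliers of Corollary 4.1(ii), it combines with (15) to give $H(A\hat u-d)\le2t^{-1/2}\|\eta\|_1$ at every global minimizer. Large outliers are therefore fitted under these penalties too. We do not claim the matching rejection statement for them.

## 6 Conclusions

For Gaussian matrices, a single number, the load, decides whether the global minimizers of the $\ell_0$-regularized Huber loss reject a given sparse vector of outliers. The worst-case critical total magnitude is $\beta\kappa$, and outliers of equal size attain it. Above the threshold, the fitted part nearly maximizes $\|y\|_1-\beta K(y)$ and determines the support size.

The results are sharp to first order as $D_*$ and $\kappa$ grow, and we have not optimized the constants. The exact threshold for a fixed positive fraction of outliers remains open, as does the threshold for structured matrices such as Vandermonde matrices.

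## Appendix

Here $g$ is a standard Gaussian vector in $\mathbb R^M$.

**(G1)** For $t\ge0$, $\mathbb P(\|g\|>\sqrt M+t)\le e^{-t^2/2}$. The operator norm of an $M\times j$ standard Gaussian matrix exceeds $\sqrt M+\sqrt j+t$ with probability at most $e^{-t^2/2}$ [15, Chaps. 8 and 9].

**(G2)** For $0<h\le1$, the unit sphere of $\mathbb R^j$ has an $h$-net of at most $(3/h)^j$ points [15, Appendix C]. Also, $\mathbb P(\|g\|\le a\sqrt M)\le(a\sqrt e)^M$ for $a>0$, because a ball of radius $\sqrt M$ has volume at most $(2\pi e)^{M/2}$.

**(G3)** Let $X,X'$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$, where $0\le\varrho\le1$. Then $\mathbb P(X\in U,X'\in U)\le\mathbb P(X\in U)^{2/(1+\varrho)}$ for every Borel set $U$. This is Nelson's hypercontractive inequality [16] applied to an indicator function.

**(G4)** If two Borel subsets of a Euclidean space are at distance at least $t$, then the product of their standard Gaussian measures is at most $e^{-t^2/4}$ [17].
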